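# Beam Design and Stability/Delay Limits of Half-Duplex Buffered Cognitive Relay Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we determine how far better transmit beams can improve the cognitive relay system of Chen, Lau, Zhang and Qiu. With a sector beam of gain $G$, their protocols have a stability region of order $e^{-E}$, where $E$ is proportional to the mean number of active primary users in the beam. We allow every transmit antenna of gain at most $G$, and let its pattern be redesigned in each slot from the exact positions of the active primary users. These users are Poisson, propagation is far-field with path-loss exponent $\alpha>2$, power is not capped, and each packet is decoded from a single transmission. We show that there is a threshold at $E\asymp G^{2/\alpha}$. Far above it, no antenna and no protocol beats $e^{-(1-o(1))E}$, so the sector exponent is exact. Below it, the optimal exponent is of order $E^{1+\alpha/2}/G$, up to an additive constant, and a sparse linear array attains it. We also find the order of the aperture that this *nulling gain* requires.

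## I. INTRODUCTION

A secondary user (SU) with large coverage has many small primary users (PUs) within its range, and any one of them can block its transmission. For this setting, Chen, Lau, Zhang and Qiu [1] studied a cognitive relay system (CRS) with sector beams. A relay shortens the beams (*path-loss gain*), and a relay buffer saves slots in which one hop is blocked (*buffer gain*). The resulting stability region is still exponentially small in the number of active PUs per beam. A transmitter that senses where these PUs are could instead shape its beam around them. The question is how much of the exponential loss it can remove.

Fixed beam patterns in random networks are well understood [2], [3]. Adaptive patterns have been studied mainly for independent Rayleigh channel vectors. Jindal, Andrews and Weber [4] showed that a receiver in a Poisson field should divide its antennas between nulling and array gain, and Vaze [5] studied transmit nulling toward primary receivers. The argument of [4] suggests that $M$ antennas can deliver power of order $M^{1+\alpha/2}$, the same order that we obtain. However, it uses Gaussian channel vectors, whereas the interference in [1] is averaged over fading and depends only on the PU's position. Movable elements offer further nulling ability [6], [7]. To our knowledge, there is no earlier bound covering all adaptive antennas, no sharp exponent for their blocking, and no determination of the necessary aperture.

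In this paper, we address all three points under the assumptions of Section II. Suppose a sector beam of gain $G$ would cover $N$ active PUs on average, so that it is unblocked with probability $e^{-N}$. If $G\to\infty$ and $N/G^{2/\alpha}\to0$, we construct a sparse array of gain at most $G$ that delivers the same signal and is unblocked with probability tending to one. If $N/G^{2/\alpha}\to\infty$, we show that every antenna of gain at most $G$ is unblocked with probability at most $e^{-(1-o(1))N}$. From these two results we derive the limits on the stability region and delay of the CRS, and compare the nulling gain with the path-loss gain.

## II. SYSTEM MODEL

Throughout, $\alpha>2$ and $\beta=4/\alpha\in(0,2)$. The positive constants $c,C$ may change from line to line, and depend only on $\alpha$ and on any parameter shown as a subscript. We write $\asymp$ for equality up to such factors, $e(u)=e^{2\pi\mathrm iu}$, and $\langle u\rangle$ for the distance from $u$ to the nearest integer.

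### A. Assumptions for SU Antennas

The CRS consists of a transmitter (SU-Tx), a half-duplex relay (SU-RS) and a receiver (SU-Rx), joined by the SR, RD and SD links. Consider one link, with its receiver in direction $\phi=0$. Let $\mu$ be the uniform probability measure on directions.

A *pattern* $f(\phi)$ is the complex narrowband far-field amplitude, and $\|f\|^2=\int|f|^2d\mu$ is proportional to the radiated power. An *antenna of gain at most $G$*, where $G\ge1$, is a linear space of patterns satisfying
$$|f(\phi)|^2\le G\|f\|^2\quad\text{for all }f,\phi.\tag{1}$$
Orthonormal patterns $f_1,\dots,f_k$ in this space obey $\sum_i|f_i(\phi)|^2\le G$. Integrating shows that the dimension is at most $G$. The sector of width $\theta$ used in [1] has $G=2\pi/\theta$.

For $A\ge M$, an *$(M,A)$ array* has at most $M$ isotropic elements on a line, at positions $x\in\{0,\dots,A-1\}$ measured in half wavelengths. Its patterns are
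$$f(\phi)=F(u)=\sum_xw_xe(xu),\qquad u=\tfrac12\sin(\phi-\phi_0),$$
where $\phi_0$ is the orientation. Under $\mu$, the variable $u$ has density $2/(\pi\sqrt{1-4u^2})\ge2/\pi$ on $(-\frac12,\frac12)$. Hence $\|f\|^2\ge\frac2\pi\|w\|_2^2$, and the gain is at most $\pi M/2$ for every aperture $A$.

As in the interference-limited case of [1], power is not capped. A cap would leave all our upper bounds valid.

### B. Assumptions for PU Distribution

The active PUs form a Poisson process of density $\nu$, independently in each slot. The choice $\nu=\rho\ln(1/\pi_0)$ reproduces the blocking probability of [1], where $\rho$ is the PU density and $\pi_0$ the idle probability.

A pattern is *admissible* if the fading-averaged interference, which is proportional to $|f(\phi)|^2r^{-\alpha}$, is within a fixed threshold at every active PU $(r,\phi)$. Put $s=(\pi\nu r^2)^{1/\beta}$. The points $(\phi,s)$ form a Poisson process $\Pi$ with intensity $d\mu(\phi)\,d(s^\beta)$. In suitable units of amplitude, admissibility means
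$$|f(\phi)|\le s\quad\text{for all }(\phi,s)\in\Pi.\tag{2}$$

### C. Probability of Successful Transmission

A packet is received if and only if
$$H|f(0)|^2\ge t.\tag{3}$$
The fading gain $H$ is exponential with mean 1, independent of $\Pi$ and across slots. For a given packet size, $t$ is proportional to $\nu^{\alpha/2}D^\alpha/G_r$, where $D$ is the link length and $G_r$ the receive gain.

A pattern fixed in advance is admissible with probability $\exp(-\int|f|^\beta d\mu)$. By (1),
$$\int|f|^\beta d\mu\ge\frac{\|f\|^2}{\sup|f|^{2-\beta}}\ge\frac{|f(0)|^\beta}{G},$$
with equality for the sector. Optimizing over $n=|f(0)|^\beta$ gives the following.

*Property 1:* Among fixed patterns of gain at most $G$, the largest probability of successful transmission is $e^{-E_G}$, where
$$E_G=\min_{n>0}\Big(\frac nG+tn^{-\alpha/2}\Big)=C_3\Big(\frac{t^{2/\alpha}}G\Big)^{\frac\alpha{\alpha+2}}\tag{4}$$
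and $C_3=(1+\frac\alpha2)(\frac\alpha2)^{-\alpha/(\alpha+2)}$. This is the value obtained for the sector in [1, Property 1]. We abbreviate $E_G$ to $E$.

For an adaptive transmitter, define
$$q(n)=\Pr\{\text{some available pattern is admissible and has }|f(0)|^\beta\ge n\}.$$
Call the link *usable* in a slot if some available pattern satisfies (2) and (3). This has probability
$$p=\int_0^\infty e^{-h}q\big((t/h)^{2/\alpha}\big)\,dh\ \ge\ q(n)\exp(-tn^{-\alpha/2})\quad\text{for all }n>0.\tag{5}$$
The right side can be achieved without knowing $H$.

*Remark 1:* Radiating several independent beams $f_i$ does not increase the deliverable power. The single pattern $\sum_i\overline{f_i(0)}f_i/(\sum_i|f_i(0)|^2)^{1/2}$ delivers the same power at $\phi=0$ and no more in any other direction.

## III. PROTOCOL DESCRIPTIONS

In a *packet protocol*, each node sends at most one packet per slot, using an admissible pattern, and reception is governed by (3). Scheduling and buffering are otherwise arbitrary. The baseline, simple decode-and-forward (SDF) and buffered decode-and-forward (BDF) protocols of [1] are examples. We consider three ways of choosing the pattern.

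**Adaptive Pattern (AP) Scheme:** The antenna is any fixed space satisfying (1). The transmitter knows $\Pi$ and $H$, and may choose any pattern in the space.

**Movable Array (MA) Scheme:** The transmitter uses an $(M,A)$ array of fixed orientation, and may also choose the element positions after seeing $\Pi$ and $H$.

**Sparse Array (SA) Scheme:** This is an explicit AP scheme for an $(M,A)$ array with $\phi_0=0$ and a target amplitude $T=n^{1/\beta}$. Let $J=\lfloor\log_2M\rfloor$. The elements form groups of sizes $m_i=2^{J-i}$, $1\le i\le J$. Their positions are drawn once, independently and uniformly, as in a classical random array [8]. Coinciding elements are merged.

Let $\ell=\lceil\alpha/2\rceil+2$ and $A_0=\lceil A/\ell\rceil$, and define the reference beam
$$W(u)=\Big(\frac1{A_0}\sum_{x=0}^{A_0-1}e(xu)\Big)^{\ell}=\sum_{x=0}^{A-1}\omega_xe(xu).$$
Then $W(0)=1$ and $|W(u)|\le C(1+A\langle u\rangle)^{-\ell}$. For $j\in\mathbb Z_A$, put $d_j(u)=1+A\langle u-j/A\rangle$. Since $\sum_jd_j(u)^{-2}\le C$, there is $c_1>0$, depending only on $\alpha$, such that
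$$c_1\sum_jd_j(u)^{\alpha/2}|W(u-j/A)|\le\tfrac12\quad\text{for all }u.\tag{6}$$

In each slot, write the PUs as $(u,s)$, add the point $(0,T)$, and call the resulting set $\Pi^+$. Define tolerances
$$b_j=c_1\min_{(u,s)\in\Pi^+}s\,d_j(u)^{\alpha/2},\qquad B=\{r\in\mathbb C^A:|r_j|\le b_j\text{ for all }j\}.$$
Write $\hat z(j)=\sum_xz_xe(xj/A)$, and start from the residual $y^{(1)}=(2T,0,\dots,0)$. Group $i$, with positions $x_1,\dots,x_{m_i}$, forms
$$h_i(x)=\sum_jy^{(i)}_je(-xj/A),\qquad z^{(i)}=\frac1{m_i}\sum_lh_i(x_l)\mathbf 1_{x_l},$$
$$y^{(i+1)}=y^{(i)}-\hat z^{(i)}-r^{(i)},$$
where $r^{(i)}$ is the point of $2^{-i}B$ nearest to $y^{(i)}-\hat z^{(i)}$. Finally, with $z=\sum_iz^{(i)}$, the weights are $w_x=A\omega_xz_x$. The node transmits if the resulting pattern is admissible.

Thus the first group forms the main lobe, and each later group cancels only the error that the PUs cannot tolerate. Using fresh samples at each stage is the "golfing" idea of Gross [9].

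## IV. ANALYSIS OF STABILITY/DELAY LIMITS

### A. Upper Bound for the AP and MA Schemes

Set $\kappa=1$ for AP. For MA, set $\kappa=9\ln(4A)$ and $G=\pi M/2$. Fix $\delta\in(0,1)$ and $n>0$, and put
$$T=n^{1/\beta},\qquad R=\frac T{\sqrt G},\qquad N=\frac nG,\qquad \Lambda=\frac N{\kappa G^{\beta/2}}.$$
We shall use the identities $R^2=T^{2-\beta}N$ and $R^\beta=\Lambda\kappa G$.

Let $\mathcal S$ be the set of available patterns with $\|f\|=R$. By (1), its members satisfy $|f|\le T$. An admissible pattern with $|f(0)|\ge T$ has norm at least $R$, so it can be scaled down to an admissible member of $\mathcal S$. We bound the probability that such a member exists by bounding the energy it can hold at each amplitude level.

**Smoothing:** For $0<\Delta\le T$ and $L\ge1$, there are laws $P_0$ and $P_f$, $f\in\mathcal S$, of a random function $g$ such that
$$\mathrm{KL}(P_f\|P_0)\le\kappa L(T/\Delta)^2,\qquad P_f\{|g(\phi)-f(\phi)|>\Delta\}\le4e^{-L}\ \text{ for every }\phi.\tag{7}$$

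For AP, take an orthonormal basis $f_i$, independent standard complex Gaussians $\zeta_i$, and $\sigma^2=\Delta^2/(LG)$. Let $P_0$ be the law of $\sigma\sum_i\zeta_if_i$, and let $P_f$ be its translate by $f$. The relative entropy is $R^2/\sigma^2=L(T/\Delta)^2$. The variance at each $\phi$ is at most $\sigma^2G$, so the tail probability is at most $e^{-L}$.

For MA, we use Maurey's sampling argument, as in [10]. The weights of $f\in\mathcal S$ satisfy
$$\sum_x(|\mathrm{Re}\,w_x|+|\mathrm{Im}\,w_x|)\le\sqrt{2M}\,\|w\|_2\le\sqrt2\,T.$$
So $f$ is the mean of a random choice among the $4A$ functions $\sqrt2\,T\,\mathrm i^ke(xu)$, $0\le k\le3$. Let $P_f$ be the law of the average of $m=\lceil8L(T/\Delta)^2\rceil$ independent such choices. Define $P_0$ in the same way with uniform choices. The relative entropy is at most $m\ln(4A)$. Hoeffding's inequality for the real and imaginary parts bounds the tail by $4\exp(-m\Delta^2/8T^2)$. This proves (7).

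**One Amplitude Level:** The next step uses the PAC-Bayesian method, which is applied to covariance matrices in [11], [12]. Fix $a,b,\chi>0$ and $0<\Delta\le T$, and put
$$\Xi=\kappa(T/\Delta)^2,\qquad L=\ln(e+b^\beta/\Xi),\qquad\varepsilon=\min\{1,4e^{-L}\}.$$
Let $U_g=\{(\phi,s):s\le b,\ s+\Delta<|g(\phi)|\}$, and write $|U_g|$ for its intensity measure. Define
$$Y(g)=a\big(\varepsilon\,\Pi\{s\le b\}-\Pi(U_g)\big)+(1-e^{-a})|U_g|-(e^{a\varepsilon}-1)b^\beta.$$
For fixed $g$, the Poisson moment generating function gives
$$\mathbb Ee^{Y(g)}=\exp\{|U_g|(1-e^{-a})(1-e^{a\varepsilon})\}\le1.$$
By Markov's inequality, $\int e^YdP_0\le e^\chi$ except with probability at most $e^{-\chi}$. On this event, the variational formula for relative entropy yields, for all $f\in\mathcal S$ simultaneously,
$$\int Y\,dP_f\le\ln\int e^YdP_0+\mathrm{KL}(P_f\|P_0)\le\chi+\Xi L.$$

Suppose $f$ is admissible. A PU in $U_g$ then has $|g(\phi)-f(\phi)|>\Delta$. By (7), the first term of $Y$ therefore has nonnegative $P_f$-mean.

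Next, a point $(\phi,s)$ with $s\le b$ and $|f(\phi)|>s+2\Delta$ lies in $U_g$ with $P_f$-probability at least $1-\varepsilon$. Hence $\int|U_g|dP_f\ge I_f-\varepsilon b^\beta$, where
$$I_f=\int_0^b\mu\{|f|>s+2\Delta\}\,d(s^\beta).$$
Finally, $e^{a\varepsilon}-1\le\varepsilon(e^a-1)$ and $\varepsilon b^\beta\le4\Xi$. So, except with probability at most $e^{-\chi}$, every admissible $f\in\mathcal S$ satisfies
$$(1-e^{-a})I_f\le\chi+\Xi\big[4e^a+\ln(e+b^\beta/\Xi)\big].\tag{8}$$

**High Amplitudes:** Let $\eta\in(0,\frac12)$ be chosen later, and assume $\Lambda\ge1$. Apply (8) with
$$a=\ln(1/\eta),\qquad b=T,\qquad\Delta=\eta^2T/2,\qquad\chi=(1-\delta/2)N.$$
Here $I_f=\int(|f|-\eta^2T)_+^\beta d\mu$. Wherever $|f|>\eta T$, we have
$$|f|^2\le T^{2-\beta}(1-\eta)^{-2}(|f|-\eta^2T)^\beta.$$
Also $b^\beta/\Xi\le n/\kappa\le(N/\kappa)^{1+2/\beta}$. Therefore
$$\frac1{R^2}\int_{|f|>\eta T}|f|^2d\mu\le\frac{1-\delta/2}{(1-\eta)^3}+C_\eta\frac{\ln(e+N/\kappa)}{N/\kappa}.\tag{9}$$
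Since $N/\kappa\ge\Lambda$, the last term is at most $C_\eta\ln(e+\Lambda)/\Lambda$.

**Intermediate Amplitudes:** For each $i\ge1$ such that $\tau_i=2^{-i}\eta T\ge\eta R/2$, apply (8) with $a=1$, $b=\Delta=\tau_i/3$ and $\chi=iN$. Here $I_f\ge(\tau_i/3)^\beta\mu\{|f|>\tau_i\}$. Writing $v_i=\tau_i/R$, we have $\Xi=9\kappa G/v_i^2$, and so
$$\frac1{R^2}\int_{\tau_i<|f|\le2\tau_i}|f|^2d\mu\le4v_i^2\,\mu\{|f|>\tau_i\}\le Ci(2^{-i}\eta)^{2-\beta}+\frac{C\ln(e+\Lambda v_i^{2+\beta})}{\Lambda v_i^\beta}.$$
The $v_i$ form a geometric sequence and are all at least $\eta/2$. The sum over $i$ is thus at most $C\eta^{2-\beta}+C_\eta\ln(e+\Lambda)/\Lambda$. These levels cover all amplitudes in $(\eta R,\eta T]$.

**Total Energy:** Amplitudes up to $\eta R$ carry energy at most $\eta^2R^2$. Outside the exceptional events, an admissible $f\in\mathcal S$ would therefore give
$$1\le\frac{1-\delta/2}{(1-\eta)^3}+C\eta^{2-\beta}+\eta^2+C_\eta\frac{\ln(e+\Lambda)}\Lambda.$$
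This is false once $\eta$ is small and then $\Lambda$ is large, in terms of $\delta$ and $\alpha$ only. The exceptional events have total probability at most $e^{-(1-\delta/2)N}+\sum_{i\ge1}e^{-iN}$. Since $N\ge\Lambda$, this is at most $e^{-(1-\delta)N}$ for large $\Lambda$. We have proved the following.

*Theorem 1:* For each $\delta\in(0,1)$ there is $\Lambda_\delta$, depending only on $\delta$ and $\alpha$, such that every antenna of gain at most $G$ satisfies
$$q(n)\le e^{-(1-\delta)n/G}\qquad\text{whenever }n\ge\Lambda_\delta G^{1+2/\alpha}.$$
For the MA scheme, the same holds with $G=\pi M/2$ and with the threshold multiplied by $9\ln(4A)$.

### B. Analysis for the SA Scheme

Put $\varepsilon=\big((n+1)/M^{1+2/\alpha}\big)^{1/3}$. The bound we are proving is trivial unless $\varepsilon$ is below a small constant, so we assume that it is.

**Reduction to the Tolerances:** Fourier inversion gives $F(u)=\sum_j\hat z(j)W(u-j/A)$. Suppose that
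$$y^{(1)}-\hat z\in B.\tag{10}$$
By (6), $|F(u)-2TW(u)|\le s/2$ for every $(u,s)\in\Pi^+$. The added point gives $|F(0)|\ge T$. Moreover, $F$ is admissible on the event $\Omega_1$ that no PU has $s<4T|W(u)|$.

We have $\ell\beta\ge2$, and the density of $u$ is bounded on $|u|\le\frac14$. Hence $\int|W|^\beta d\mu\le C/A$, and $\Pr(\Omega_1)\ge e^{-Cn/A}$.

**Counting Small Tolerances:** Let $\Omega_2$ be the event that $\Pi\{s\le\tau\}\le\tau^\beta/\varepsilon$ for all $\tau$. If it fails, then for some $k\ge1$ at least $k$ PUs have $s^\beta<\varepsilon k$. Conditioning on $\Omega_1$ only deletes a region from the Poisson process. Therefore
$$\Pr(\Omega_2^c\mid\Omega_1)\le\sum_{k\ge1}\frac{(\varepsilon k)^k}{k!}\le C\varepsilon.$$

On $\Omega_2$, the $k$-th smallest value $s_k$ in $\Pi^+$ satisfies $s_k^\beta\ge k/\Gamma_0$, where $\Gamma_0=1/\varepsilon+1/n$. The $k$-th point can force $b_j\le\tau$ only if $c_1s_k\le\tau$, and then for at most $2(\tau/c_1s_k)^{\beta/2}$ indices $j$. With $X=\Gamma_0(\tau/c_1)^\beta$, it follows that
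$$\#\{j:b_j\le\tau\}\le\sum_{k\le X}2\sqrt{X/k}\le\Gamma\tau^\beta,\qquad\Gamma=4\Gamma_0c_1^{-\beta}.\tag{11}$$

**One Stage:** Fix $\Pi$ in $\Omega_1\cap\Omega_2$, and condition on the groups before group $i$. Then $\hat z^{(i)}$ is a sum of independent vectors, with total mean $y^{(i)}$. Distance to $2^{-i}B$ is an even convex function, so symmetrization gives
$$\mathbb E\|y^{(i+1)}\|_2\le\mathbb E\,\mathrm{dist}(\xi,2^{-i}B),\qquad\xi_j=\frac2{m_i}\sum_l\epsilon_lh_i(x_l)e(x_lj/A),$$
where the $\epsilon_l$ are independent random signs.

Let $\sigma^2=m_i^{-2}\sum_l|h_i(x_l)|^2$. By Parseval's identity, $\mathbb E\sigma^2=\|y^{(i)}\|_2^2/m_i$. Given the positions, Hoeffding's inequality shows that $\Pr\{|\xi_j|>\tau\}\le4e^{-\tau^2/16\sigma^2}$. By (11),
$$\mathbb E_\epsilon\sum_j(|\xi_j|-2^{-i}b_j)_+^2\le\int_0^\infty\Gamma(2^i\tau)^\beta\,8\tau e^{-\tau^2/16\sigma^2}d\tau=C\Gamma2^{i\beta}\sigma^{2+\beta}.$$
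The sum on the left is $\mathrm{dist}(\xi,2^{-i}B)^2$. Since $1+\beta/2\le2$, two applications of Jensen's inequality give
$$\mathbb E\|y^{(i+1)}\|_2\le C\sqrt{Q_i}\,\|y^{(i)}\|_2,\qquad Q_i=\frac{\Gamma(2^i\|y^{(i)}\|_2)^\beta}{m_i^{1+\beta/2}}.\tag{12}$$

**All Stages:** Define $Q_{J+1}$ by the same formula with $m_{J+1}=\frac12$. Since $m_1>M/4$,
$$Q_1\le\frac{C(n/\varepsilon+1)}{M^{1+2/\alpha}}\le C\varepsilon^2\le1.$$
Call stage $i$ good if $\|y^{(i+1)}\|_2\le64^{-1/\beta}\|y^{(i)}\|_2$. Because $2^{1+3\beta/2}\le16$, a good stage gives $Q_{i+1}\le Q_i/4$. By (12) and Markov's inequality, stage $i$ is the first bad stage with probability at most $C2^{-i}\sqrt{Q_1}$. So all stages are good with probability at least $1-C\varepsilon$.

In that case $Q_{J+1}\le1$, which implies $\Gamma(2^{J+1}\|y^{(J+1)}\|_2)^\beta<1$. By (11), every $b_j$ exceeds $2^{J+1}\|y^{(J+1)}\|_2$, so $y^{(J+1)}\in2^{-J-1}B$. Then
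$$y^{(1)}-\hat z=\sum_{i\le J}r^{(i)}+y^{(J+1)}\in B,$$
which is (10).

The positions are independent of $\Pi$, so some deterministic choice of positions does at least as well as the average. This establishes the second main result.

*Theorem 2:* For all $A\ge M\ge1$ and $n>0$, there is a fixed $(M,A)$ array with
$$q(n)\ge\Big[1-C\Big(\frac{n+1}{M^{1+2/\alpha}}\Big)^{1/3}\Big]e^{-Cn/A}.$$

With $A=\lceil M^{1+2/\alpha}\rceil$, this tends to one whenever $M\to\infty$ and $n=o(M^{1+2/\alpha})$. The threshold of Theorem 1 for fixed antennas therefore has the correct order.

### C. Stability/Delay Analysis for Packet Protocols

Let $p^*$ be the supremum of $p$ over all antennas of gain at most $G$. By (4),
$$t/G^{1+\alpha/2}\asymp E^{1+\alpha/2}/G.\tag{13}$$

**Upper Bound on $p^*$:** In (5), write $n(h)=(t/h)^{2/\alpha}$. By (13), the range $n(h)<\Lambda_\delta G^{1+2/\alpha}$ contributes at most $\exp(-c_\delta E^{1+\alpha/2}/G)$. On the remaining range, Theorem 1 and the inequality $h+n(h)/G\ge E$ bound the integrand by $e^{-\delta h}e^{-(1-\delta)E}$.

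**Lower Bound on $p^*$:** Take $M=\lfloor2G/\pi\rfloor$, $A=\lceil M^{1+2/\alpha}\rceil$ and $n=c_\delta M^{1+2/\alpha}$. If $G\ge C_\delta$, Theorem 2 gives $q(n)\ge1-\delta$. For smaller $G$, a single isotropic element has $q(\delta)=e^{-\delta}\ge1-\delta$. In both cases we apply (5) and (13).

**The CRS:** Place SU-RS as in [1], so that the SR and RD links have the same $t$, and keep the receive gains unchanged. The SD link has a larger $t$. Packets arrive as a Bernoulli process of rate $\lambda$.

A packet can reach SU-Rx only in a slot in which the SD or RD link is usable. So every packet protocol has throughput at most $2p^*$ and mean delay at least $1/(2p^*)$.

Conversely, let SDF transmit whenever the required link is usable. It carries one packet over both hops before starting the next. It is thus a single-server queue whose service time $S$ is a sum of two independent geometric variables of parameter $p$. This queue is stable for $\lambda<p/2$, and its mean delay is
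$$\mathbb ES+\frac{\lambda\,\mathbb E[S(S-1)]}{2(1-\lambda\mathbb ES)}.$$
For $\lambda\le p^*/4$ and $p\ge2p^*/3$, the delay is at most $C/p^*$. The next theorem collects these bounds.

*Theorem 3:* For every $\delta\in(0,1)$, $G\ge1$ and $E>0$,
$$\max\Big\{e^{-E},\,(1-\delta)e^{-C_\delta E^{1+\alpha/2}/G}\Big\}\le p^*\le e^{-c_\delta E^{1+\alpha/2}/G}+\delta^{-1}e^{-(1-\delta)E}.\tag{14}$$
Optimized over all packet protocols and all transmit antennas of gain at most $G$, the stability region of the CRS satisfies $p^*/2\le\lambda^*\le2p^*$. For $0<\lambda\le p^*/4$, the optimal average end-to-end delay satisfies $\overline W^*\asymp1/p^*$.

## V. ANALYSIS OF NULLING GAIN AND PATH-LOSS GAIN

### A. Analysis of Nulling Gain

With sector beams, [1, Theorem 3] gives $\lambda^*_{BDF}=e^{-E}/(1+e^{-E})$. We call $\lambda^*/\lambda^*_{BDF}$ the *nulling gain*. Comparing the terms of (14), and letting $\delta\to0$ in the last case below, gives three regimes.

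*Property 2:*

1. If $E\le G^{2/(\alpha+2)}$, then $\lambda^*\ge c$, and the nulling gain is of order $e^E$.
2. If $G^{2/(\alpha+2)}\le E\le G^{2/\alpha}$, then $1+\ln(2/\lambda^*)\asymp E^{1+\alpha/2}/G$. In particular, the nulling gain is $e^{(1-o(1))E}$ when $E=o(G^{2/\alpha})$.
3. If $E/G^{2/\alpha}\to\infty$, then $\lambda^*=e^{-(1+o(1))E}$, so the exponent of [1] is optimal.

For the value $\alpha=4$ used in [1], the two boundaries are $G^{1/3}$ and $G^{1/2}$. Repeating the upper bound of Section IV-C for the MA scheme shows that movable elements cannot improve the exponent of [1] either, once $E/(G^{2/\alpha}\ln(4A))\to\infty$.

### B. Analysis of the Required Aperture

Let $p^*(M,A)$ be the supremum of $p$ over fixed $(M,A)$ arrays of any orientation. Put $Z=E_M^{1+\alpha/2}/M$, and note that $E_A=E_M(M/A)^{\alpha/(\alpha+2)}$.

For the upper bound, let $u_0$ correspond to the receiver, and suppose $|F(u_0)|\ge T=n^{1/\beta}$. The trigonometric polynomial
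$$\Phi(u)=F(u)\cdot\frac1A\sum_{x=0}^{A-1}e\big(x(u-u_0)\big)$$
has degree below $2A$ and maximum modulus at least $T$. Bernstein's inequality gives $|\Phi'|\le4\pi A\max|\Phi|$.

Divide $\mathbb R/\mathbb Z$ into $26A$ equal arcs, numbered $j=1,2,\dots$ by distance from $u_0$. Since $8\pi<26$, we have $|\Phi|\ge T/2$ throughout an arc containing a maximizer. On arc $j$, the second factor of $\Phi$ has modulus at most $C/j$. So for some $j$ we have $|F|\ge cjT$ throughout arc $j$.

If $F$ is admissible, a fixed region of intensity measure at least $cj^\beta n/A$ must then contain no PU. Hence
$$q(n)\le\min\Big\{1,\sum_{j\ge1}e^{-cj^\beta n/A}\Big\}\le Ce^{-cn/A},$$
and (5) gives $p^*(M,A)\le Ce^{-cE_A}$. In addition, (14) with $G=\pi M/2$ gives $p^*(M,A)\le3e^{-c\min\{E_M,Z\}}$.

For the lower bound, the fixed beam $TW$ built on $M$ adjacent elements has $q(n)\ge e^{-Cn/M}$. Thus $p^*(M,A)\ge e^{-CE_M}$.

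If $M$ exceeds a suitable constant, apply Theorem 2 with $n=\min\{n_A,cM^{1+2/\alpha}\}$, where $n_A$ is the minimizer in (4) for $G=A$. By (5), $p^*(M,A)\ge\frac12e^{-C(Z+E_A)}$. For bounded $M$, the fixed beam already suffices because $E_M\le1+MZ$. Together these bounds yield the following.

*Property 3:* Uniformly in $t$ and in $A\ge M\ge1$,
$$1+\ln\frac1{p^*(M,A)}\ \asymp\ 1+\min\Big\{E_M,\ \frac{E_M^{1+\alpha/2}}M+E_M\Big(\frac MA\Big)^{\frac\alpha{\alpha+2}}\Big\}.$$

For the usual half-wavelength array, $A=M$, adaptive nulling therefore leaves the order of a large exponent unchanged. Keeping the success probability bounded below at $E_M\asymp M^{2/(\alpha+2)}$ requires an aperture of order at least $M^{1+2/\alpha}$, and that order suffices.

### C. Comparison with Path-loss Gain

Finally, suppose $K\ge2$ elements are divided among the nodes of a relay chain, including its two ends. Node $i$ has an array of $M_i$ elements, of any aperture, with receive gain $M_i$. Packets pass from each node to the next. Hops with no common node may operate together, and each is tested against (2) and (3) on its own. This ignores interference between hops, which can only favor long chains.

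Fix a required throughput $\lambda_0\in(0,\frac12)$. In this subsection, constants may also depend on $\lambda_0$, $\nu$ and the fixed radio parameters.

Every hop needs $p\ge\lambda_0$. By (13) and (14), the hop from node $i-1$ to node $i$ has $t\le CM_{i-1}^{1+\alpha/2}$. Its length is therefore at most
$$CM_{i-1}^{1/2+1/\alpha}M_i^{1/\alpha}\le C\big(M_{i-1}^{1/2+2/\alpha}+M_i^{1/2+2/\alpha}\big).$$
Summing over the hops bounds the total distance by $CK^{\max\{1,\,1/2+2/\alpha\}}$.

A distance of order $K$ is attained by single-element nodes, with hops short enough that $p>2\lambda_0$ and with odd and even hops alternating. A distance of order $K^{1/2+2/\alpha}$ is attained by one SA link with $\lfloor K/2\rfloor$ elements at each end, by Theorem 2 and (5).

With fixed sector beams of gain $M_i$, (4) instead forces $t\le CM_{i-1}^{\alpha/2}$. Each hop then has length at most $CM_{i-1}^{1/2}M_i^{1/\alpha}\le C(M_{i-1}+M_i)$.

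*Property 4:* In this chain model, the largest distance that $K$ elements can cover at throughput $\lambda_0$ is of order $K^{\max\{1,\,1/2+2/\alpha\}}$. With fixed sector beams it is of order $K$.

So for $\alpha\ge4$, single-element relays are optimal in order. For $2<\alpha<4$ and large $K$, one sparse-array link reaches farther than every chain of sector-beam relays.

## VI. CONCLUSION

We have located the point at which adaptive beams stop helping a large-coverage CRS. When the sector covers far fewer than $G^{2/\alpha}$ active PUs, a sparse array of no greater gain almost eliminates blocking. When it covers far more, no antenna of that gain and no packet protocol improves the sector exponent of [1] to first order. The construction assumes exact PU positions, far-field propagation and sufficient power, and its constants have not been optimized for small arrays. The exact exponent in the window $E\asymp G^{2/\alpha}$ remains open, as does the tightness of the logarithmic factor for movable arrays.
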